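# Efficient Nearest-Manifold Query under Robust Losses: Polylogarithmic Search among Semialgebraic Models of Fixed Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recognition under varying pose and lighting, with part of the image corrupted, leads to the following problem: *preprocess $n$ low-dimensional, possibly curved, models in $\mathbb R^D$ so that the one nearest to a query under a robust loss can be found quickly.* We treat semialgebraic models of fixed complexity, each lying in its own subspace of fixed dimension. The query may be a point or another such model. For fixed $\varepsilon>0$ and $0<p\le2$, we give a randomized real-RAM data structure of size $n^{O(1)}+O(D\log n)$ that finds a $(1+\varepsilon)$-approximate nearest model in $\ell^p$ in time $O(D\log n+\log^4n)$. Nothing is assumed about curvature, separation or the range of distances. Similar bounds hold for $\ell^0$ when $D\le 2^n$ and, at a prescribed threshold, for several losses from robust statistics. The main tool is a general theorem: a sketch made of constantly many *real numbers*, with a fixed semialgebraic decoder, can be amplified and searched in polynomial space and polylogarithmic time.

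## 1 Introduction

Sun, Zhang and Wright [1] view recognition as a search for the low-dimensional structure nearest to a query. They study its basic case, linear subspaces under the $\ell^1$ distance, and show that a random Cauchy projection makes each comparison independent of the ambient dimension $D$. Their algorithm still examines all $n$ subspaces. They regard sublinear dependence on $n$ as unlikely unless one accepts costs exponential in the dimension.

We fix the complexity of the models and solve the general search problem that motivates their work. A **model of format $r$** is a set
$$X=\{Ax:x\in\Omega\},\qquad A\in\mathbb R^{D\times r},$$
where $\Omega\subseteq\mathbb R^r$ is nonempty and is defined by a Boolean combination of sign conditions on at most $r$ polynomials of degree at most $r$. All coefficients are arbitrary reals. For suitable $r$, examples include:

- points, and subspaces, simplices and spheres of fixed dimension;
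- polynomial patches of fixed dimension and degree;
- the orbit of a configuration of any number of landmarks under rigid motions of $\mathbb R^3$.

**Problem 1 (Nearest Model Search).** Preprocess models $X_1,\dots,X_n$ of format $r$ so that, given a query model $Y$ of format $r$, one can find an $X_i$ whose distance to $Y$ is at most $1+\varepsilon$ times the smallest.

**Choice of Distance.** We measure a residual $v$ by $\Psi(v)=\sum_a\psi(v_a)$. The loss $\psi$ is **admissible** if it is the $\ell^0$ loss $\mathbf 1[x\ne0]$, or if it is even and satisfies both of the following:

1. $\psi(x)\le\psi(\theta x)\le\theta^2\psi(x)$ for all $x$ and all $\theta\ge1$;
2. $e^{-\psi/\tau}$ is the characteristic function of a probability law for every $\tau>0$.

By Schoenberg's theorem, this covers $|x|^p$ for $0<p\le2$, as well as $\log(1+x^2)$, $x^2/(1+x^2)$, $1-e^{-x^2}$ and $\sqrt{1+x^2}-1$. By Pólya's criterion, it covers $\min(|x|,1)$. We set
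$$\operatorname{dist}(X,Y)=\inf_{x\in X,\ y\in Y}\Psi(x-y).$$
For bounded models, our main theorem also holds for the Hausdorff distance, the larger of $\sup_x\inf_y\Psi(x-y)$ and $\sup_y\inf_x\Psi(x-y)$.

**Cost of the Search.** For points there is a classical route from projection to search [12]. A sketch of $O(1)$ bits distinguishes near from far with constant probability. Then $O(\log n)$ copies are correct for all $n$ points, and together they form an address in a table of polynomial size.

This route is closed for models. The distance from a number $y$ to the ray $[x,\infty)$ vanishes exactly when $y\ge x$, and no bounded number of bits suffices to compare two numbers [16]. Models do have sketches made of $O(1)$ real numbers. However, recording how one such sketch compares with the database can take $\Theta(\log n)$ bits, so tabulating $O(\log n)$ copies gives space $n^{O(\log n)}$.

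**Dealing with $n$ by Voting.** We remove the logarithm from this exponent. Each copy of the sketch votes on each model, and we need the vote totals only approximately. We show that all $n$ approximate totals are determined by the position of the query relative to a *constant* number of models. These models depend on the query, and we find them in polylogarithmic time.

## 2 Random Embedding, Voting and Main Results

Throughout, $n\ge2$. The format $r$, the accuracy $\varepsilon\in(0,1]$, the loss and a confidence parameter $c\ge1$ are fixed. Implied constants, including those in exponents, may depend on them. We use a real RAM with $O(\log n)$-bit table addresses. It can find roots of constant-degree polynomials and draw the required random variables at unit cost. Probabilities refer to a query chosen independently of the data structure's randomness.

> **Input:** Models $X_1,\dots,X_n$ and a query $Y$.
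>
> **Preprocessing:** Draw $t=O(\log n)$ random matrices $P_j$ with $O(1)$ rows each. Build the structure of Theorem 3 on the projected models $P_jX_i$.
>
> **Test:** Compute the $P_jY$. Look up the list of models that most projections declare near.

**Theorem 2.** *For models of format $r$ there are data structures with the following guarantees, each holding with probability at least $1-n^{-c}$.*

*(a) For an admissible loss and a threshold $\tau>0$ given in advance, a query returns a pointer to a stored list $L$ with*
$$\{i:\operatorname{dist}(X_i,Y)<\tau\}\subseteq L\subseteq\{i:\operatorname{dist}(X_i,Y)\le(1+\varepsilon)\tau\}.$$
*The space is $n^{O(1)}+O(D\log n)$ and the query time is $O(D\log n+\log^3n)$.*

*(b) For $\ell^p$ with $0<p\le2$, Problem 1 is solved in the same space and in time $O(D\log n+\log^4n)$.*

*(c) For $\ell^0$ with $4\le D\le2^n$, Problem 1 is solved with $O(\log D)$ times the space and $O(\log\log D)$ times the query time of (a).*

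*In each case, preprocessing takes time polynomial in $n$ and $D$.*

The underlying result does not mention distances.

**Theorem 3 (Voting).** *Fix a semialgebraic set $\Gamma\subseteq\mathbb R^a\times\mathbb R^a$, and let $t=O(\log n)$. Given $w_{ij}\in\mathbb R^a$ for $i\in[n]$ and $j\in[t]$, one can build in time and space $n^{O(1)}$ a randomized structure with the following property. For a query $y_1,\dots,y_t\in\mathbb R^a$, put*
$$f(i)=\frac1t\,\bigl|\{j:(w_{ij},y_j)\in\Gamma\}\bigr|.$$
*In time $O(\log^3n)$, the structure either reports failure or returns a pointer to a stored vector $\hat f$ with $\max_i|\hat f(i)-f(i)|\le\varepsilon$. Failure has probability at most $n^{-c}$. The constants also depend on $\Gamma$ and on the bound for $t/\log n$.*

Three comments follow.

1) Theorem 3 applies to *any* near/far problem that a fixed semialgebraic test can decide, with error at most $1/3$, from constantly many reals computed separately from each side using shared randomness. One takes $O(\log n)$ independent copies and stores $\{i:\hat f(i)\ge1/2\}$ with each $\hat f$.

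2) Part (b) puts no bound on the ratio between distances, and it recognizes distance zero. Part (c) handles the number of corrupted pixels, for which $\ell^1$ is usually a surrogate.

3) The space exponent is large, and we make no claim of practicality. Some growth with $r$ is expected. The problem contains point–hyperplane incidence in dimension $r$, for which polylogarithmic time needs space $n^r/\operatorname{polylog}n$ in the partition graph model [7].

**Idea of the Analysis.** After linearization, each vote depends on the signs of a few linear forms at a query vector. The forms of a small set $S$ of *pivot* models determine a small set of rays. If the query is a positive combination of rays on which no form of model $i$ changes sign, then the vote on $i$ can be inferred.

A minimax argument shows that $O(1)$ pivots allow this inference for every model in most projections. To find them, we solve two subproblems of size $n^{2/3}$, merge their pivots, and compress the union by a table lookup. Each compression loses some accuracy. However, a subproblem of size $N$ needs only about $\log N$ projections, so deeper levels can afford higher accuracy. The errors then form a convergent series, and the address lengths sum to $O(\log n)$.

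## 3 Related Work

For Euclidean flats and point queries, Magen [13] obtained polylogarithmic dependence on $n$ with quasi-polynomial space. Mahabadi [14] obtained polynomial space for lines. Agarwal, Rubin and Sharir [2] treat flats in fixed ambient dimension, and Har-Peled, Indyk and Mahabadi [9] treat flats and simplices spanned by a common point set. For point data and flat queries, the structures of Andoni et al. [3] and Mulzer et al. [18] have query time polynomial in $n$, about $n^{1/2}$ or more for lines.

We know of no published result with polynomial space and polylogarithmic search for general curved models in high dimension, or for subspaces under $\ell^0$. Theorem 3 extends the bit-sketch principle of Kushilevitz, Ostrovsky and Rabani [12] to real-valued sketches.

Several ingredients are borrowed.

- Inferring signs from a cell of a sampled arrangement goes back to Meiser [15]. The symmetry argument in Lemma 6 follows Kane, Lovett, Moran and Zhang [11].
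- Minimax followed by sampling is the compression method of Moran and Yehudayoff [17]. Hanneke, Kontorovich and Sadigurschi [8] give a real-valued version. These methods show that short descriptions exist, but they inspect all the data to find one.
- Solving a sample and then its violators is Clarkson's idea [6].
- Lemma 7 combines stable projections [10], their Lévy–Khintchine extension by Pettie and Wang [19], and the use of a bounded statistic uniformly over a subspace, as with the median in [4].

The new step is to find the short description in polylogarithmic time with tables of polynomial size.

## 4 Analysis of the Voting Structure

We use two standard bounds [5]. Consider a class of $\{0,1\}$-valued functions and $k$ independent samples from a distribution. The expected supremum of the absolute difference between empirical and true means is:

- **(E1)** at most $2\sqrt{2\ln(2Q)/k}$, if the class has at most $Q$ patterns on any $k$ points;
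- **(E2)** $O(\sqrt{V/k})$, if the class has VC dimension at most $V$.

### 4.1 Certificates

The set $\Gamma$ is defined by sign conditions on some number $s$ of polynomials. Let $z_j\in\mathbb R^d$ list all monomials of $y_j$ up to the largest degree that occurs. Both $s$ and $d\ge2$ are constants. The vote $(i,j)$ is a function of the signs at $z_j$ of a list $F_{ij}$ of $s$ linear forms, known at preprocessing. We call the indices $i$ *items*.

For a finite set $F$ of forms, define the closed convex cone
$$C_F(z)=\{v:\operatorname{sign}\ell(v)\in\{0,\operatorname{sign}\ell(z)\}\text{ for all }\ell\in F\}.$$
A *positive combination* has all coefficients strictly positive. Two facts are immediate.

- **(C1)** If $v\in C_F(z)$, then $C_F(v)\subseteq C_F(z)$.
- **(C2)** Let $z$ be a positive combination of a set $B$. Then $B\subseteq C_F(z)$ if and only if no form in $F$ takes both a positive and a negative value on $B$. In that case all positive combinations of $B$ have the same signs under $F$.

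Consider every line that is the common kernel of $d-1$ forms, taken from $F$ and the $d$ coordinate forms. Let $R(F)$ consist of the two vectors of maximum norm one on each such line. This set increases with $F$, and $|R(F)|\le2(|F|+d)^{d-1}$.

**Lemma 4.** *Every $z$ is a positive combination of a linearly independent subset of $R(F)\cap C_F(z)$.*

*Proof.* Add the coordinate forms to $F$ to get $F'$. The polyhedral cone $C_{F'}(z)\subseteq C_F(z)$ contains $z$ and lies in an orthant, so it is generated by its extreme rays. On each extreme ray, $d-1$ independent forms of $F'$ vanish. Apply Carathéodory's theorem for cones. ∎

Write $C_{ij}=C_{F_{ij}}$ and $R_j(S)=R(\bigcup_{i\in S}F_{ij})$. We say that $S\subseteq[n]$ **certifies $i$ at $(j,z)$** if
$$z\in\operatorname{cone}\bigl(R_j(S)\cap C_{ij}(z)\bigr).$$
Enlarging $S$ preserves certification. By Lemma 4, $S$ certifies each of its own members.

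Next we encode the position of $z$ relative to $S$. Extend each linearly independent $B\subseteq R_j(S)$ to a basis by a fixed rule, and collect all the dual basis forms in a set $G$. The **cell of $z$ for $(S,j)$** is the first set $\Delta\subseteq R(G)$, in a fixed order, that satisfies Lemma 4 for $G$ and $z$. It has at most $d$ elements. There are $(|S|+2)^{O(1)}$ candidates for $\Delta$, and exhaustive search finds it in time of the same form. Its **center** is $\bar z=\sum_{v\in\Delta}v$.

**Lemma 5.** *Let $\Delta$ be the cell of $z$ for $(S,j)$.*

*(a) $S$ certifies $i$ at $(j,z)$ if and only if it does so at $(j,\bar z)$.*

*(b) If $S$ certifies $i$ at $(j,z)$, then $\Delta\subseteq C_{ij}(z)$, and $F_{ij}$ has the same signs at $z$ and $\bar z$.*

*(c) If $S$ certifies $i$ at $(j,z)$, and $S'$ certifies $i$ at $(j,v)$ for every $v\in\Delta$, then $S'$ certifies $i$ at $(j,z)$.*

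*Proof.* By Carathéodory's theorem and (C2), certification means that $z$ is a positive combination of an independent set $B\subseteq R_j(S)$ on which no form of $F_{ij}$ takes both signs. Whether $z$ is a positive combination of $B$ depends only on its signs under $G$. By (C2), $z$ and $\bar z$ have the same signs under $G$. This proves (a).

For such a $B$, the dual basis forms give
$$\Delta\subseteq C_G(z)\subseteq\operatorname{cone}(B)\subseteq C_{ij}(z).$$
Together with (C2), this proves (b).

For (c), each $v\in\Delta$ lies in the cone of $R_j(S')\cap C_{ij}(v)$. By (b) and (C1), $C_{ij}(v)\subseteq C_{ij}(z)$. Since $z\in\operatorname{cone}(\Delta)$, the claim follows. ∎

Part (c) lets a table replace $S$ by another set while knowing only the cell of the query.

### 4.2 A constant number of pivots suffices

**Lemma 6.** *For $0<\delta<1$ there is $M(\delta)=O(\delta^{-4})$ with the following property. For every $W\subseteq[n]$ and every finite list $Z$ of pairs $(j,v)$, some $S\subseteq W$ with $|S|\le M(\delta)$ certifies each $i\in W$ at all but a $\delta$ fraction of $Z$.*

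*Proof.* Assume $W$ and $Z$ are nonempty. Let $u_{jv}(S,i)$ indicate that $S$ fails to certify $i$ at $(j,v)$, and let $u(S,i)$ be its average over $Z$. Put $m=\lceil2d^2/\delta\rceil$.

Fix $(j,v)$ and items $i_0,\dots,i_m$. Apply Lemma 4 to the union of their forms. It gives at most $d$ rays, each defined by $d-1$ forms, so the rays are defined by at most $d^2$ positions in the sequence. The item in any other position is certified by the remaining items. By symmetry, for every distribution $\mu$ on $W$,
$$\mathbb E_{S\sim\mu^m,\ i\sim\mu}\,u(S,i)\le\frac{d^2}{m+1}\le\frac\delta2.$$
The minimax theorem now gives a distribution $\pi$ on $W^m$ with $\mathbb E_{S\sim\pi}u(S,i)\le\delta/2$ for every $i\in W$.

Draw $S_1,\dots,S_k$ independently from $\pi$, and again fix $(j,v)$. The pattern $(u_{jv}(S_b,i))_{b\le k}$ is determined by the signs of $F_{ij}$ on $v$ and on the sets $R_j(S_b)$. These are at most $\rho=1+2k(ms+d)^{d-1}$ vectors. A linear form on $\mathbb R^d$ has at most $(2\rho+1)^d$ sign patterns on $\rho$ vectors. Hence at most $Q=(2\rho+1)^{sd}$ patterns occur as $i$ varies.

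Take $k=\lceil C\delta^{-3}\rceil$ with $C$ a large constant. By (E1),
$$\mathbb E\max_{i\in W}\Bigl|\frac1k\sum_bu_{jv}(S_b,i)-\mathbb E_\pi u_{jv}(S,i)\Bigr|\le\frac\delta2.$$
Average over $Z$. A maximum of averages is at most the average of the maxima, so some outcome has $\frac1k\sum_bu(S_b,i)\le\delta$ for all $i$. By monotonicity, $S=\bigcup_bS_b$ works. Its size is at most $km=O(\delta^{-4})$. ∎

### 4.3 Finding the pivots

For a multiset $J$ of indices from $[t]$, let $\operatorname{gap}_J(S,i)$ be the fraction of $j\in J$ for which $S$ fails to certify $i$ at $(j,z_j)$.

The **key of $S$ on $J$** consists of $S$ and the cells of $z_j$ for $(S,j)$, $j\in J$. By Lemma 5(a), the key determines $\operatorname{gap}_J(S,i)$ for every $i$. Our tables have an entry for every candidate key, with gaps evaluated at the centers. Entries that no query reaches are harmless.

**Parameters.** Let $\lambda=\max(\lambda_0,\ln\ln n)$ for a large constant $\lambda_0$. At depth $h=0,1,\dots$, set
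$$N_h=n^{(2/3)^h},\qquad\delta_h=\frac{\varepsilon}{4(h+1)^2},\qquad M_h=M(\delta_h/d),$$
$$t_h=\Bigl\lceil\delta_h^{-2}\bigl((M_h+1)\ln(N_h+1)+2\lambda\bigr)\Bigr\rceil.$$
Let $H$ be the first depth with $N_H\le\lambda^{50}$. If $H\ge1$, then $(3/2)^H\le\ln n$. In all cases $H=O(\lambda)$ and $2^H\le e^{2\lambda}$.

Put $e_h=2\sum_{g=h}^H\delta_g$, so that $e_0\le\varepsilon$ and $e_{H+1}=0$. Note that
$$M_h=O\bigl((h+1)^8\bigr),\qquad t_h=O\bigl((h+1)^{12}(\ln N_h+\lambda)\bigr).$$

**The structure.** For $|W|\le N_h$ we define a structure $\mathcal D_h(W,J)$. Its task is to return $S\subseteq W$ with
$$|S|\le M_h,\qquad\operatorname{gap}_J(S,i)\le e_h\quad\text{for all }i\in W.\tag{1}$$
At preprocessing it draws a multiset $J'$ of $t_h$ independent uniform elements of $J$. If $h<H$, it also fixes a set $W_1\subseteq W$, specified below. Every substructure uses fresh randomness. A query proceeds as follows.

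1. If $h=H$, set $T=W$ and go to step 4.
2. Obtain $S_1$ from $\mathcal D_{h+1}(W_1,J')$.
3. Compute the key of $S_1$ on $J'$. It determines
$$W_2=\{i\in W:\operatorname{gap}_{J'}(S_1,i)>e_{h+1}\}.$$
If $W_2$ meets $W_1$, the table entry for this key reports failure. Otherwise it points to a structure $\mathcal D_{h+1}(W_2,J')$. Obtain $S_2$ from that structure and set $T=S_1\cup S_2$.
4. Compute the key of $T$ on $J'$, with cells $\Delta_j$. Return the set $S$ stored under this key. It is chosen by Lemma 6 for $W$, accuracy $\delta_h/d$, and the list of pairs $(j,v)$ with $j\in J'$ and $v\in\Delta_j$.

**Number of keys.** Let $K_h$ bound the number of keys in one structure at depth $h$. For $h<H$, a key names at most $2M_{h+1}$ items, by their positions in $W$, and $t_h$ cells. So we may take
$$\ln K_h=O\bigl(M_{h+1}\ln N_h+t_h\ln(M_{h+1}+2)\bigr)=O\bigl((h+1)^{13}(\ln N_h+\lambda)\bigr).\tag{2}$$
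At the last depth, $\ln K_H=O(t_H\ln N_H)=\lambda^{O(1)}$.

**Choice of $W_1$.** Consider the sets $W_2$ that arise from all keys with $S_1\subseteq W$ and $|S_1|\le M_{h+1}$. Keep those with more than $N_{h+1}$ elements. Each occupies more than an $N_h^{-1/3}$ fraction of $W$. The greedy algorithm therefore finds a set $W_1$ that meets all of them, with
$$|W_1|\le N_h^{1/3}\ln K_h+1.$$
For $h<H$ we have $N_h>\lambda^{50}$, so (2) gives
$$\ln K_h=O(\lambda^{14}\ln N_h)=O(N_h^{0.28}\ln N_h).$$
The constants here do not depend on $\lambda_0$. Thus $|W_1|\le N_h^{2/3}=N_{h+1}$ when $\lambda_0$ is large. Any $W_2$ disjoint from $W_1$ also has size at most $N_{h+1}$. Both recursive calls are therefore well defined.

**Correctness.** A call is *accurate* if
$$\operatorname{gap}_J(S,i)\le\operatorname{gap}_{J'}(S,i)+\delta_h$$
for all $i\in W$ and all $S\subseteq W$ with $|S|\le M_h$. A query visits each structure at most once. Given everything that precedes the visit, its sample $J'$ is still uniform. By Hoeffding's inequality, the call is inaccurate with probability at most
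$$(N_h+1)^{M_h+1}e^{-2\delta_h^2t_h}\le e^{-4\lambda}.$$
There are fewer than $2^{H+1}$ calls. So all are accurate with probability at least $1-2e^{-2\lambda}\ge1/2$.

Assume this event. We prove (1) by induction from depth $H$ upward. First we show that
$$\operatorname{gap}_{J'}(T,i)\le e_{h+1}\quad\text{for all }i\in W.\tag{3}$$
If $h=H$, this holds because $W$ certifies its members. If $h<H$, the induction hypothesis for step 2 gives $W_2\cap W_1=\emptyset$, so step 3 does not fail. Items outside $W_2$ then satisfy (3) because of $S_1$, and items in $W_2$ satisfy it because of $S_2$.

The list in step 4 has at most $d|J'|$ pairs. So for each $i\in W$, the returned set $S$ certifies $i$ at every $v\in\Delta_j$, except for at most $\delta_h|J'|$ indices $j$. Lemma 5(c) and (3) give
$$\operatorname{gap}_{J'}(S,i)\le e_{h+1}+\delta_h.$$
Accuracy then gives $\operatorname{gap}_J(S,i)\le e_{h+1}+2\delta_h=e_h$, which is (1).

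**Space and preprocessing.** A structure at depth $h$ has at most $K_h+1$ children and $O(K_h)$ table entries. By (2),
$$\sum_{h\le H}\ln(K_h+1)=O\Bigl(\ln n\sum_{h\ge0}(h+1)^{13}(2/3)^h\Bigr)+\lambda^{O(1)}=O(\log n).$$
So there are $n^{O(1)}$ structures and entries in total, and every key has $O(\log n)$ bits. Each structure also stores an array giving the position of each item in $W$. An entry in step 4 is computed by trying at most $(N_h+1)^{M_h}=n^{O(1)}$ subsets. Preprocessing therefore takes polynomial time.

**Query time.** A call at depth $h$ computes $O(t_h)$ cells, each for a set of $\lambda^{O(1)}$ items. This costs $\lambda^{O(1)}\ln N_h$. There are at most $2^h$ calls at that depth. Since $\ln(4/3)/\ln(3/2)<0.71$, the total is
$$\lambda^{O(1)}\ln n\sum_{h\le H}(4/3)^h\le\lambda^{O(1)}(\ln n)^{1.71}=O(\log^2n).$$

### 4.4 Proof of Theorem 3

Obtain $S$ from $\mathcal D_0([n],[t])$ and compute the key of $S$ on $[t]$. Since $|S|=O(1)$ and $t=O(\log n)$, there are $n^{O(1)}$ such keys.

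If some item has gap above $\varepsilon$, the entry for the key reports failure. Otherwise it stores the vector $\hat f$ of vote fractions obtained by using the signs at the centers $\bar z_j$ in place of those at $z_j$. By Lemma 5(b), this changes no certified vote. Hence $|\hat f(i)-f(i)|\le\varepsilon$ for all $i$.

An attempt never returns a wrong answer, and by (1) it succeeds with probability at least $1/2$. Build $\lceil c\log_2n\rceil$ independent copies and try them in turn. ∎

## 5 Analysis of the Embedding and the Search

**Lemma 7.** *Fix an admissible loss. There are a constant $k$ and a fixed semialgebraic set $\mathcal B\subseteq\mathbb R^k$ with the following property. For every $\tau>0$ there is a random $k\times D$ matrix $P$ with i.i.d. entries such that, for every subspace $E$ of dimension at most $2r$, with probability at least $0.9$,*
$$\Psi(v)\le\tau\ \Longrightarrow\ Pv\in\mathcal B\ \Longrightarrow\ \Psi(v)<(1+\varepsilon)\tau\qquad\text{for all }v\in E.\tag{4}$$

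*Proof.* Put $\alpha=e^{-(1+\varepsilon/2)}$, $\beta=e^{-(1+\varepsilon)}$ and $\kappa=(\alpha-\beta)/5$. Let $g$ denote a row of $P$.

For a loss other than $\ell^0$, give the entries the characteristic function $e^{-\psi/\tau}$. For $\ell^1$ this is the Cauchy matrix of [1], up to scale. Independence gives
$$\mathbb E\cos(\theta\langle g,v\rangle)=e^{-\Psi(\theta v)/\tau}.$$
Let $\phi_0(x)$ be the average of $\cos(\theta x)$ over $1\le\theta\le\sqrt{1+\varepsilon/2}$. By the first admissibility condition, $\mathbb E\phi_0(\langle g,v\rangle)$ is at least $\alpha$ when $\Psi(v)\le\tau$. It is at most $\beta$ when $\Psi(v)\ge(1+\varepsilon)\tau$. The function $\phi_0$ is continuous and vanishes at infinity. So some step function $\phi$ with finitely many steps is uniformly within $\kappa$ of it.

For $\ell^0$, let each entry be zero with probability $e^{-1/\tau}$ and standard Gaussian otherwise. Take $\phi=\phi_0=\mathbf 1[x=0]$. Then $\mathbb E\phi_0(\langle g,v\rangle)=e^{-\Psi(v)/\tau}$, and the same two bounds hold.

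In both cases $\phi$ is a fixed linear combination of indicators of half-lines. As $v$ ranges over $E$, the corresponding halfspaces in $g$ have VC dimension at most $2r+1$. By (E2) and Markov's inequality, a large enough constant $k$ gives
$$\sup_{v\in E}\Bigl|\frac1k\sum_{l}\phi\bigl((Pv)_l\bigr)-\mathbb E\phi(\langle g,v\rangle)\Bigr|\le\kappa$$
with probability at least $0.9$. Take $\mathcal B=\{y:\frac1k\sum_l\phi(y_l)\ge(\alpha+\beta)/2\}$. Since $2\kappa<(\alpha-\beta)/2$, (4) follows. ∎

**Proof of Theorem 2(a).** Draw independent matrices $P_1,\dots,P_t$ from Lemma 7. Projection $j$ votes for item $i$ if
$$\exists x\in X_i\ \ \exists y\in Y:\quad P_j(x-y)\in\mathcal B.\tag{5}$$
For the Hausdorff distance, use the conjunction of the versions with $\forall x\,\exists y$ and $\forall y\,\exists x$.

A projected model is described by constantly many reals: the entries of $P_jA$, the coefficients defining $\Omega$, and the truth table of its Boolean formula. By the Tarski–Seidenberg theorem, (5) is a fixed semialgebraic relation between the descriptions of $P_jX_i$ and $P_jY$. So Theorem 3 applies.

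Call $j$ *good for $i$* if (4) holds on the span of the columns defining $X_i$ and $Y$. A good $j$ votes yes when $\operatorname{dist}(X_i,Y)<\tau$ and no when $\operatorname{dist}(X_i,Y)>(1+\varepsilon)\tau$.

Take $t=\lceil50(c+2)\ln n\rceil$. By Hoeffding's inequality, with probability at least $1-n^{-c-1}$ every item has at least $0.8t$ good projections. Apply Theorem 3 with accuracy $0.1$ and failure probability $n^{-c-1}$. Store $L=\{i:\hat f(i)\ge1/2\}$ with each $\hat f$. This list has the required inclusions. Storing the matrices and projecting the query each cost $O(D\log n)$. ∎

**Proof of Theorem 2(b).** Write $\xi_i=\operatorname{dist}(X_i,Y)^{1/p}$ and $\eta=(1+\varepsilon)^{1/p}$. Draw the matrices for $\tau=1$. In (5), replace $\mathcal B$ by $\sigma\mathcal B$, where $\sigma>0$ is one more coordinate of the query.

By homogeneity, a good projection is good for all $\sigma$ at once. So a single structure provides, for any requested $\sigma$, a list with
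$$\{i:\xi_i<\sigma\}\subseteq L(\sigma)\subseteq\{i:\xi_i\le\eta\sigma\}.$$

For given $i$ and $j$, the infimum of the values $\sigma$ that produce a yes vote can be computed in constant time, from roots of constant-degree polynomials. For good $j$ it lies in $[\xi_i/\eta,\xi_i]$. The median $\hat\xi_i$ over $j$ lies in the same interval and costs $O(\log n)$ to compute.

Start with $L=[n]$ and $\sigma=\infty$, and repeat the following steps.

1. Pick $i\in L$ uniformly at random. If $\hat\xi_i=0$, then $\xi_i=0$; return $i$.
2. Put $\sigma'=\min(\sigma,\hat\xi_i)/\eta^2$. If $L(\sigma')$ is empty, return $i$.
3. Otherwise replace $(L,\sigma)$ by $(L(\sigma'),\sigma')$.

Every item of $L(\sigma')$ has distance at most $\eta\sigma'$, which is less than both $\sigma$ and $\xi_i$. It therefore belongs to $L$ and is strictly nearer than $i$. The expected size of the list thus at least halves in each round, and we may stop after $O(\log n)$ rounds with polynomially small failure probability.

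When the new list is empty, every distance is at least $\sigma'$, while
$$\xi_i\le\eta\min(\sigma,\hat\xi_i)=\eta^3\sigma'.$$
Starting from a smaller $\varepsilon$ gives the stated approximation factor.

Finally, every requested scale has the form $\hat\xi_i\eta^{-2m}$ with $m=O(\log n)$. These $O(n\log n)$ values do not depend on the randomness of the voting structure. After increasing $c$, a union bound covers all of them. The $O(\log n)$ rounds cost $O(\log^4n)$ in total. ∎

**Proof of Theorem 2(c).** Build (a) for $\tau_m=(1+\varepsilon)^m/4$, from $m=0$ until $\tau_m>D$. There are $O(\log D)=O(n)$ structures, so after increasing $c$ all are correct.

Distances are integers. Hence any item in the first list has distance zero, and the last list is $[n]$. If the first list is empty, binary search finds an $m$ whose list is nonempty while that of $m-1$ is empty. All distances are then at least $\tau_{m-1}$, and any item in list $m$ has distance at most $(1+\varepsilon)^2\tau_{m-1}$. Rescale $\varepsilon$. ∎

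## 6 Application to Recognition with Unknown Alignment

The images of one object under all warps need not lie in a low-dimensional subspace. For digital images, however, they form a union of polynomially many models of fixed format.

Consider images on a rectangular grid of $D\ge4$ pixels. Extend each image by zero to $\mathbb Z^2$, and then to the plane by bilinear interpolation. For an affine map $\theta$ of the plane, let $v\circ\theta$ denote the warped image, sampled on the grid.

**Corollary 8.** *Fix $r$, $\varepsilon$ and $p\in[0,2]$, and let $\Psi$ be the $\ell^p$ loss. Given $r$-dimensional subspaces $\mathcal S_1,\dots,\mathcal S_n$ of images, one can build a structure of size $(nD)^{O(1)}$ with the following property. For a query image $q$, it finds an index $i$ that minimizes*
$$\inf_{v\in\mathcal S_i,\ \theta\text{ affine}}\Psi(q-v\circ\theta)$$
*up to a factor $1+\varepsilon$, in time $O(D\log^4(nD))$ and with probability at least $1-1/n$.*

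*Proof.* Regard $\theta$ as the vector $(\theta,1)\in\mathbb R^7$. Let $F$ consist of the $O(D^2)$ forms that compare a coordinate of a warped pixel with a grid line of the image, padded by one pixel.

By Lemma 4 and (C2), the parameter space is covered by $D^{O(1)}$ pieces on which all forms in $F$ have constant sign. Each piece consists of the positive combinations of an independent set, so it is defined by seven linear sign conditions.

On one piece, every pixel of $v\circ\theta$ is a fixed polynomial. It is linear in the $r$ coefficients of $v$ and has degree at most two in $\theta$. The resulting set of images is therefore a linear image of a set of monomial vectors in $\mathbb R^{28r}$. By the Tarski–Seidenberg theorem, it is a model whose format depends only on $r$.

Apply Theorem 2(b) or (c) to all $nD^{O(1)}$ such models, repeating some if needed so that there are at least $D$. Return the subject to which the answer belongs. ∎

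Thus lighting, affine alignment and occlusion can be handled together, with a global approximation guarantee, in time within polylogarithmic factors of reading the image. It remains open to determine the best space exponent in Theorem 3 as a function of the sketch size.
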